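# Global rates of convergence for kernel regression with the best local bandwidth

Claude

*Autonomous unpublished manuscript*

**Summary**

With a bandwidth that depends on the location, the kernel regression estimate attains the optimal $L_2$ rate for smoothness $p\le1$, assuming nothing about the design except a moment condition. We ask whether some bandwidth function, chosen with full knowledge of the design, can exploit smoothness $p>1$. In dimension $d\ge2$ none can: the best worst-case rate is exactly the Lipschitz rate $n^{-2/(2+d)}$. In dimension one the answer is different. For the naive and the Epanechnikov kernel, an explicit bandwidth rule beats $n^{-2/3}$ by a power of $n$, without any smoothness of the design. This gain disappears for the kernel $(1-|u|)_+^2$, and no nonnegative window kernel does better than $n^{-4p/(5p+1)}$. As a complement we show that moving the centre of the window restores the optimal rate for $p\le2$.

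*Key words and phrases:* Regression, kernel estimate, local bandwidth, design bias, saturation, rate of convergence.

## 1 Introduction

Suppose that $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are independent and identically distributed in $\mathbb R^d\times\mathbb R$, with $\mathbf EY^2<\infty$. Write $\mu$ for the distribution of $X$ and $m(x)=\mathbf E\{Y|X=x\}$ for the regression function. We judge an estimate $m_n$ by its expected $L_2$ error $\mathbf E\int|m_n(x)-m(x)|^2\mu(dx)$, which is its excess prediction risk. Rates of convergence require a smoothness assumption.

**Definition 1** *Let $p=l+\gamma$ with $l\in\mathbb N_0$ and $0<\gamma\le1$. A function on $\mathbb R^d$ is $(p,C)$–smooth if all its partial derivatives of order $l$ exist and are Hölder continuous with exponent $\gamma$ and constant $C$.*

For such functions the optimal rate is $n^{-2p/(2p+d)}$ (Stone (1982)). For bounded data, least squares estimates attain it whether or not $\mu$ has a density (Kohler (2000)). Our subject is the kernel estimate

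$$m_n(x)=\sum_{i=1}^nW_iY_i,\qquad W_i=\frac{K((x-X_i)/h_n(x))}{\sum_{j=1}^nK((x-X_j)/h_n(x))},\tag{1}$$

where $0/0=0$. Kohler, Krzyżak and Walk (2009) let $h_n(x)$ grow with $\|x\|$. They obtained the optimal rate for bounded $m$, $p\le1$ and every design with $\mathbf E\|X\|^\beta<\infty$ for some $\beta>2p$. Thus a bandwidth function removes the difficulty caused by the tails of the design. Can it also remove the restriction $p\le1$?

That restriction comes from the design bias $\nabla m(x)\cdot b(x,h)$, where $b(x,h)=\sum_iW_i(X_i-x)$ is the offset of the centre of mass of the window of radius $h$. For constant bandwidths its effect is well known, see Fan (1992) and Chapter 5 of Györfi et al. (2002). Later work on local neighbourhoods for unbounded designs avoids it. Zhao and Lai (2021) assume that $\mu$–averages of $m$ over balls of radius $h$ differ from the value at the centre by $O(h^2)$, and Zamolodtchikov (2026) takes $p\le1$.

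In the classical theory local bandwidths improve constants (Müller and Stadtmüller (1987)). But one may also look for an $h$ at which the bias vanishes, as Hazelton (1998) and Sain and Scott (2002) did for estimates of smooth densities. We are not aware of a worst-case analysis of this idea for the design bias.

The equation $b(x,h)=0$ imposes $d$ conditions on one parameter. For $d\ge2$ we construct densities, bounded away from zero and infinity, for which it has no useful approximate solution on a set of fixed positive measure. For $d=1$ there is a solution unless the window leans to the same side at every scale. We show that for the usual polynomial kernels no measure can do this, to a significant degree, except on a thin set. This gives a polynomial improvement of the Lipschitz rate which is uniform over the designs.

We use the following notation. $S_{z,r}$ is the open Euclidean ball with centre $z$ and radius $r$, $\mathrm{Vol}$ is Lebesgue measure, and $|I|$ is the length of an interval. The positive and negative parts of $a$ are $a_+$ and $a_-$, and $a_+^0=1_{\{a>0\}}$. The letter $c$ denotes positive constants which may change from line to line and never depend on $n$ or on the distribution within the class considered.

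Section 2 contains the results, and Sections 3 to 6 contain their proofs.

## 2 Main results

Fix $p>1$, positive numbers $C,L,\sigma_0,\beta$, and $M\ge d^{\beta/2}$. Let $\mathcal D$ be the class of distributions of $(X,Y)$ such that

(A1) $|m|\le L$,

(A2) $m$ is $(p,C)$–smooth,

(A3) $\mathrm{Var}\{Y|X=x\}\le\sigma_0^2$ for all $x$,

(A4) $\mathbf E\|X\|^\beta\le M$.

All kernels are measurable and satisfy

$$c_11_{S_{0,\rho}}\le K\le c_21_{S_{0,1}}\tag{2}$$

for some $c_1,c_2>0$ and $0<\rho\le1$. We call $K$ *monotone* if $s\mapsto K(su)$ is nonincreasing on $[0,\infty)$ for every $u$.

A *bandwidth rule* is a measurable function $h_n(x)\in(0,\infty]$. If $K$ is monotone, it may also depend on $X_1,\dots,X_n$. Set

$$R_n(\mu)=\inf_{h_n}\ \sup_{(X,Y)\in\mathcal D,\ X\sim\mu}\mathbf E\int|m_n(x)-m(x)|^2\mu(dx).$$

Since the infimum is taken separately for each $\mu$, the rule may use complete knowledge of $\mu$.

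**Theorem 1** *Let $d\ge2$ and $0\le\alpha\le\min\{1,p-1\}$. For every sufficiently large $n$ there is a distribution $\mu$ on $[0,1]^d$ whose density satisfies $1/2\le f\le3/2$ and $|f(x)-f(y)|\le\|x-y\|^\alpha$ on the cube, and for which*

$$R_n(\mu)\ge c\cdot n^{-2(1+\alpha)/(2(1+\alpha)+d)}.$$

This is the rate which a constant bandwidth gives away from the boundary. So for $p\le2$ the optimal rate requires smoothness $p-1$ of the design density, however the bandwidth is chosen.

Theorem 1 of Kohler, Krzyżak and Walk (2009), applied with smoothness one, provides a nonrandom rule with error at most $c\,n^{-2/(2+d)}$ if $\rho=1$, $\beta>2$, $m$ is Lipschitz and (A1), (A3), (A4) hold. Conditions (A1) and (A2) bound the gradient of $m$. Hence the case $\alpha=0$ gives, for $d\ge2$, $\rho=1$, $\beta>2$ and **every** $p>1$,

$$\sup_\mu R_n(\mu)\asymp n^{-2/(2+d)},$$

where $\mu$ ranges over the designs satisfying (A4).

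In dimension one the lower bounds are as follows.

**Theorem 2** *Let $d=1$ and $1<p\le2$. Let $\mu$ range over the distributions on $[0,1]$ with a density between $1/2$ and $3/2$, and let $n$ be sufficiently large.*

*a) For every kernel satisfying (2), $\sup_\mu R_n(\mu)\ge c\cdot n^{-4p/(5p+1)}$.*

*b) For $K(u)=(1-|u|)_+^2$ and each fixed $\epsilon>0$, $\sup_\mu R_n(\mu)\ge c\cdot n^{-2/3-\epsilon}$.*

Since $4p/(5p+1)<2p/(2p+1)$ for $p>1$, the optimal rate is missed in every dimension. But for the usual kernels the Lipschitz rate is not the limit when $d=1$.

Following the idea of Sacks and Ylvisaker (1978), we select weights by minimizing a bound on the error. Put

$$Q=\Big\|\sum_iW_i(X_i-x)\Big\|^2+\Big(\sum_iW_i\|X_i-x\|^p\Big)^2+\sum_iW_i^2.\tag{3}$$

Let $Q^*(x)\ge1/n$ be the infimum of $Q$ over all bandwidths for which the denominator in (1) is positive. Let $h_n(x)$ be the first such bandwidth, in a fixed enumeration of the positive rationals, with $Q\le2Q^*(x)$. It exists for the kernels below because their weights are left continuous in $h$. This rule uses only $p$ and the design points.

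**Theorem 3** *Let $d=1$, $1<p\le2$, $\beta>2$ and $K(u)=(1-u^2)_+^k$ with $k\in\mathbb N_0$. If $k=0$, assume that $\mu$ has no atoms. There is a $\gamma>0$, depending only on $k$, such that with the above rule*

$$\mathbf E\int|m_n(x)-m(x)|^2\mu(dx)\le c\cdot n^{-\frac23-\gamma(p-1)\min\{1,\beta-2\}}$$

*for all such distributions in $\mathcal D$.*

For $\beta\ge3$ the best gain in the exponent therefore lies between $\gamma(p-1)$ and $(p-1)/9$. Note the contrast between $(1-u^2)_+^2$, which gains a power of $n$, and $(1-|u|)_+^2$, which does not.

The last result shows that the lower bounds are caused by centring the window at $x$. Shifted windows were proposed for smooth designs by Müller and Song (1993) and Mammen and Marron (1997).

**Theorem 4** *Let $d\ge1$, $1<p\le2$, $\beta>2p$ and $K(u)=(1-\|u\|^2)_+$. Take weights proportional to $K((z-X_i)/h)$, and choose the rational pair $(z,h)$ by (3) in the same way. Then, uniformly over $\mathcal D$,*

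$$\mathbf E\int|m_n(x)-m(x)|^2\mu(dx)\le c\cdot n^{-2p/(2p+d)}.$$

**Remark.** We do not determine the exact exponent for the kernels of Theorem 3, and the $\gamma$ given by the proof is very small. The lower bounds concern weights determined by the design. They do not cover bandwidths that depend on $m$ or on the $Y_i$.

## 3 Proof of Theorem 1

For a density $f$ put

$$B(x,h)=h\int uK(u)f(x-hu)\,du=h^{-d}\,\mathbf E\{(x-X)K((x-X)/h)\}.$$

**Lemma 1** *Fix $c_3,c_4>0$. Let $t>0$, $\delta=(nt^2)^{-1/d}$ and $H=t^{1/p}$, and assume $t\le\delta\le H\le n^{-c_3}$. Let $\mu$ have a density $f$ on $[0,1]^d$ with $1/2\le f\le3/2$. Suppose that on a measurable set $G\subseteq[1/3,2/3]^d$*

$$\|B(x,h)\|\ge c_4t\qquad(\delta\le h\le H).$$

*Then $R_n(\mu)\ge c\,t^2\,\mathrm{Vol}(G)$ for $n\ge n_0$, where $c$ and $n_0$ do not depend on $t$, $f$ or $G$.*

**Proof.** Take independent $N(0,\sigma_0^2)$ errors and the $d+2$ regression functions

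$$c_0y_1,\ \dots,\ c_0y_d,\qquad c_0H^p\cos(y_1/H),\qquad c_0H^p\sin(y_1/H),$$

with the linear ones cut off smoothly outside the cube. For a small constant $c_0$ they satisfy (A1) and (A2). Given the design, the mean squared error at $x$ is the squared bias plus $\sigma_0^2\sum W_i^2$. It suffices to show, for each $x\in G$, that with probability at least $1/2$ the sum of these $d+2$ errors is at least $ct^2$. If all weights vanish this is clear, because $x_1\ge1/3$.

By Chernoff's bound, a set of volume at most $v$ contains at most $3nv$ design points, and a subset of the cube of volume at least $v$ contains at least $nv/4$, each with probability at least $1-e^{-nv/16}$. We apply this to $O(\log n)$ sets, always with $nv\ge cn\delta^d=ct^{-2}$. All these bounds then hold together with probability tending to one. Let $h=h_n(x)$.

*Case $h\le\delta$.* At most $cn\delta^d$ weights are nonzero, so $\sum W_i^2\ge ct^2$.

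*Case $\delta\le h\le H$.* The variables $(x_l-X_{i,l})_\pm K((x-X_i)/h)$ are bounded by $c_2h$ and have second moment at most $ch^{d+2}$. Fix $h$ and $\eta>0$. By Bernstein's inequality and $t\le h$, their average deviates from its mean by more than $\eta h^dt$ with probability at most

$$2\exp(-cnh^{d-2}t^2)\le2\exp(-cH^{-2}).$$

This is enough for a nonrandom rule. If $K$ is monotone, the averages are monotone in $h$, and between $h$ and $h'>h$ their means increase by at most $c(h'^{\,d+1}-h^{d+1})$. Since $t\ge n^{-1/2}$, a union bound over a grid of mesh at most $1/n$ gives the deviation bound $c\eta h^dt$ for all $h\in[\delta,H]$ at once. For small $\eta$ we obtain

$$\Big\|\sum_i(x-X_i)K((x-X_i)/h)\Big\|\ge c_4nh^dt/2.$$

The counts in the balls $S_{x,2^j\delta}$ bound the denominator in (1) by $cnh^d$. So one of the linear functions has absolute bias at least $ct$.

*Case $h\ge H$.* Let $A$ be the set of $y\in[0,1]^d$ for which $y_1-x_1$ is within $\eta H$ of $2\pi H\mathbb Z$. For $s=2^jH$, $j\ge0$, we have

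$$\mathrm{Vol}(A\cap S_{x,2s})\le c\eta\min\{s,1\}^d,\qquad\mathrm{Vol}([0,1]^d\cap S_{x,\rho s})\ge c\min\{s,1\}^d.$$

By (2) and the counts in these sets, the points in $A$ carry total weight at most $1/2$ for all $h\in[H,\infty]$, if $\eta$ is a small constant. By the Cauchy–Schwarz inequality, the squared biases of the two trigonometric functions add up to at least

$$c_0^2H^{2p}\Big(\sum_iW_i\big(1-\cos((X_{i,1}-x_1)/H)\big)\Big)^2\ge cH^{2p}=ct^2.\qquad\square$$

If $\int uK(u)du\ne0$, the uniform density gives $\|B(x,h)\|=ch\ge ct$, and Lemma 1 applies directly. In this section and the next we may therefore assume $\int uK(u)du=0$.

To prove Theorem 1, put $\delta=n^{-1/(2+2\alpha+d)}$ and $t=\delta^{1+\alpha}$. Choose $J$ with $\delta/2<2^{-J}\le\delta$. We use a random lacunary series, in the spirit of Kahane (1985):

$$f(y)=1+\sum_{j=1}^Ja_j\sum_{l=1}^2\mathrm{Re}\big(\zeta_{j,l}\,e^{2\pi\mathrm i2^jy_l}\big),\qquad a_j=a\,2^{-(J-j)/8},\quad a=\frac{2^{-J\alpha}}{200}.$$

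The $\zeta_{j,l}$ are independent and uniform on the complex unit disc. Every realization is a density on the cube with the required properties, because $2\sum a_j\le1/2$ and $4\pi\sum a_j2^{j\alpha}\le1$.

Fix $x\in[1/3,2/3]^d$. For $h\le1/3$,

$$B(x,h)=h\sum_{j,l}a_j\,\mathrm{Re}\big(\zeta'_{j,l}\,g_l(2^jh)\big),\qquad g_l(s)=\int uK(u)e^{-2\pi\mathrm isu_l}du,$$

where the $\zeta'_{j,l}$ are again independent and uniform on the disc.

As $s\to0$ we have $\mathrm{Im}\,g_l(s)=-2\pi s\,\Sigma e_l+O(s^2)$, where $\Sigma=\int uu^TK(u)du$ is positive definite. So there is an $s_0\le1/3$ such that $\mathrm{Im}\,g_1(s)$ and $\mathrm{Im}\,g_2(s)$ span a parallelogram of area at least $c$ for $s_0\le s\le2s_0$. Let $h\in\Delta_j=[s_02^{-j},2s_02^{-j}]$. Integrating first over the imaginary parts of $\zeta'_{j,1}$ and $\zeta'_{j,2}$ gives, for every $\tau>0$,

$$\mathbf P\{\|B(x,h)\|\le2\tau\}\le c\,(\tau2^j/a_j)^2.\tag{4}$$

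The exponent two is where $d\ge2$ enters.

Next we pass from one bandwidth to all of them. There is the nonrandom bound

$$\|\partial_hB(x,h)\|\le\sum_{i,l}a_i\big(\|g_l(2^ih)\|+2^ih\|g_l'(2^ih)\|\big).$$

The function $g_l$ is bounded, and $g_l'$ is square integrable by Plancherel's theorem. By the Cauchy–Schwarz inequality the integral of the right-hand side over $\Delta_j$ is at most

$$c\,2^{-j}\sum_{i=1}^Ja_i(1+2^{(i-j)/2})\le c\,a\,2^{-j}2^{(J-j)/2}.$$

Take $\tau=\eta a2^{-J}$ with $0<\eta<1$. Then $\Delta_j$ splits into at most $c\eta^{-1}2^{3(J-j)/2}$ nonrandom intervals, on each of which $B(x,\cdot)$ varies by at most $\tau$. By (4),

$$\mathbf P\Big\{\min_{s_02^{-J}\le h\le s_0}\|B(x,h)\|\le\tau\Big\}\le c\sum_{j=1}^J\eta^{-1}2^{3(J-j)/2}\cdot\eta^22^{-7(J-j)/4}\le c\eta.$$

Fix $\eta$ so that this is at most $1/2$. By Fubini's theorem, some realization of $f$ has $\|B(x,h)\|>\tau\ge ct$ for all $h\in[\delta,s_0]$ on a set of volume at least $3^{-d}/2$. Lemma 1 completes the proof. $\square$

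## 4 Proof of Theorem 2

a) Put $t=n^{-2p/(5p+1)}$. In Lemma 1 we then have $\delta=n^{-(p+1)/(5p+1)}$, $H=n^{-2/(5p+1)}$ and $\delta^2/H=t$. Let

$$f(y)=1+\tfrac12\sin(2\pi Ny),\qquad N=\lfloor\eta/H\rfloor.$$

Taylor's formula gives

$$B(x,h)=-h^2f'(x)\int u^2K(u)du+O(N^2h^3).$$

Let $G$ consist of the $x\in[1/3,2/3]$ with $\cos(2\pi Nx)\ge1/2$. Its volume tends to $1/9$. If $\eta$ is a small constant, then $|B(x,h)|\ge cNh^2\ge ct$ for $x\in G$ and $\delta\le h\le H$. Now apply Lemma 1.

b) For this kernel, $uK(u)$ is proportional to the derivative of one of the positive definite functions of Wendland (1995). Integration by parts gives

$$g(\omega):=\int uK(u)\sin(\omega u)\,du=\frac{4(2\omega+\omega\cos\omega-3\sin\omega)}{\omega^4}.$$

The function $\omega-3\sin\omega/(2+\cos\omega)$ has derivative $(1-\cos\omega)^2/(2+\cos\omega)^2$. Hence $g>0$ on $(0,\infty)$. Since $g'(0)>0$, also $g(\omega)\ge c\omega$ on $[0,2\pi]$.

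Fix an integer $J>p/(p-1)$, on which the constants may depend. Put $N=\lceil n^{1/(3J)}\rceil$ and $t=(nN)^{-1/3}$. Then $\delta=Nt$, and $N^{-J-1}\le\delta\le H\le N^{-1}$ for large $n$. For

$$f(y)=1+\frac1{2J}\sum_{j=1}^J\sin(2\pi N^jy)$$

we have

$$B(x,h)=-\frac h{2J}\sum_{j=1}^J\cos(2\pi N^jx)\,g(2\pi N^jh).$$

Let $G$ consist of the $x\in[1/3,2/3]$ at which all $J$ cosines are at least $1/2$. Its volume tends to $3^{-J-1}$. On $G$ all summands are nonnegative. Keeping the one with $N^{-j-1}\le h\le N^{-j}$ gives $|B(x,h)|\ge ch/N\ge ct$ for $\delta\le h\le H$. Lemma 1 yields $R_n(\mu)\ge c\,n^{-2/3-2/(9J)}$, and $J$ can be taken arbitrarily large. $\square$

## 5 Proof of Theorem 3

We first prove a deterministic statement about a finite measure $\nu$ on $\mathbb R$. Put $q=k+2$ and

$$P_x(u)=\int(y-x)\big(u-(y-x)^2\big)_+^k\,\nu(dy),$$

$$V(x,h)=\int_0^{h^2}|P_x(u)|\,du,\qquad V^-(x,h)=\int_0^{h^2}(P_x(u))_-\,du.$$

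The sign of $P_x(h^2)$ tells to which side the window of radius $h$ leans. Given a set $E$, define for half-open intervals $I$

$$s(I)=|I|^{-(2q+1)}\sup_{x\in E\cap I}V(x,|I|),$$

with $s(I)=0$ if $E\cap I=\emptyset$. If $\nu$ has a linear density, this is proportional to its absolute slope. Since $V$ is nondecreasing in $h$,

$$s(J)\le(|I|/|J|)^{2q+1}s(I)\qquad(J\subseteq I).\tag{5}$$

Put $\phi=1/(4(2q+1))$, and let $\Lambda$ be a positive multiple of $8/\phi$. The *children* of $I$ are its $\Lambda$ equal subintervals. The $\phi\Lambda/2$ children at each end are *outer*, and the others are *inner*.

The next lemma is the key step. If the windows lean to the right at a sufficiently dense set of points, then on average the slope increases by at most a factor which does not depend on $\Lambda$.

**Lemma 2** *There is an $A\ge1$, depending only on $k$, and for each $\Lambda$ there is an $\epsilon=\Lambda^{-N}$ with $N=N(k,\Lambda)\in\mathbb N$, such that the following holds. Suppose that $E$ meets each of the $1/\epsilon$ equal subintervals of $I$, and that $V^-(x,|I|)\le\epsilon V(x,|I|)$ for $x\in E\cap I$. Then*

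$$\sum_{J\text{ inner}}s(J)\le A\Lambda\,s(I).$$

**Proof.** By scaling assume $I=[-1,1)$ and $E\subseteq I$. Put $V^*=\sup_{x\in E}V(x,2)$. For test functions write $D\psi=-\int\psi'd\nu$ and $\|\psi\|=\sup|\psi^{(2q)}|$.

*Step 1: even test functions.* Let $e\in C^{2q}$ be even and supported in $[-2,2]$. Then $e(v)=\Theta(v^2)$ with $\Theta\in C^q[0,\infty)$ and $|\Theta^{(q)}|\le\|e\|$. This fact, due to Whitney (1943), follows by iterating $\Theta'(v^2)=\frac12\int_0^1e''(\xi v)\,d\xi$. Taylor's formula for $\Theta'$ gives

$$De(\cdot-x)=\frac2{k!}\int_0^4(-1)^q\Theta^{(q)}(u)P_x(u)\,du.$$

Consequently

$$|De(\cdot-x)|\le2\|e\|V^*\qquad(x\in E).\tag{6}$$

For $\chi_h(v)=(1-v^2/h^2)_+^{2q+1}$ with $h\le2$, the factor $(-1)^q\Theta^{(q)}$ is nonnegative, and it is at least $ch^{-2q}$ on $[0,h^2/4]$. Since $P_x=|P_x|-2(P_x)_-$, we get

$$D\chi_h(\cdot-x)\ge c\,h^{-2q}V(x,h/2)-4\epsilon\|\chi_h\|V^*\qquad(x\in E),\tag{7}$$

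where $c$ depends only on $k$.

*Step 2: a nonnegative test function.* Put $h=4/\Lambda$ and $r_0=1-\phi/4$. Choose any $x_J\in E\cap J$ for each inner child, and choose $x_0\in E$ with $|x_0|\le2\epsilon\le\phi/8$. The functions $\chi_h(\cdot-x_J)$ vanish outside $[-1+\phi/2,1-\phi/2]$, and at most five of them are nonzero at any point. With $A_0=5/\chi_{r_0}(1-3\phi/8)$, the function

$$\psi=A_0\chi_{r_0}(\cdot-x_0)-\sum_{J\text{ inner}}\chi_h(\cdot-x_J)$$

is therefore nonnegative. It is supported in $I$, and $\int\psi\le2A_0$. We claim that for small $\epsilon$

$$D\psi\ge-V^*.\tag{8}$$

Assume this, and assume $4\epsilon\Lambda\|\chi_h\|\le1$. Then (6) and (7) give

$$c\,h^{-2q}\sum_{J\text{ inner}}V(x_J,2/\Lambda)\le(2A_0\|\chi_{r_0}\|+2)V^*.$$

The factor on the right depends only on $k$. Taking suprema over the $x_J$ proves the lemma.

*Step 3: proof of (8).* We approximate $\psi$ by a nonnegative combination of small bumps centred in $E$. The error must be written exactly as a sum of even functions about points of $E$, since (6) controls only these.

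Choose $w\le1/8$ so small that

$$2A_0\|\chi_{r_0}*\pi-\chi_{r_0}\|+2\Lambda\|\chi_h*\pi-\chi_h\|\le1/3$$

for every even probability density $\pi$ supported in $[-2w,2w]$. By (6),

$$|D\psi-D(\psi*\pi)|\le V^*/3.\tag{9}$$

Let $\eta=\chi_w/\int\chi_w$, and let $U_a$ be the uniform density on $[-a/2,a/2]$. Choose $a_0\le w$ such that $4A_0\|\eta*U_a-\eta\|\le1/6$ for all $a\le2a_0$. Both $w$ and $a_0$ depend only on $k$ and $\Lambda$. If $\epsilon$ is small, there is an $x'\in E$ with

$$a:=2(x'-x_0)\in[a_0,2a_0].$$

We use $\pi=\eta*U_a$ with this $a$.

In each of the $1/\epsilon$ subintervals of $I$, move the mass of $\psi(y)dy$ to a point of $E$ in that subinterval. This gives a nonnegative measure $\omega$ on $E$ of mass at most $2A_0$. By (6) and (7), for small $\epsilon$,

$$D(\omega*\pi)\ge-2A_0\big(2\|\pi-\eta\|+4\epsilon\|\eta\|\big)V^*\ge-V^*/3.\tag{10}$$

The function $F(y)=\omega((-\infty,y])-\int_{-\infty}^y\psi$ vanishes outside $I$, and $\int|F|\le4A_0\epsilon$. With $\zeta(y)=a^{-1}(F*\eta)(y-a/2)$ we have

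$$\begin{aligned}(\omega*\pi-\psi*\pi)(y)&=\zeta(y+a)-\zeta(y)\\&=\big[\zeta(y+a)+\zeta(2x'-y)\big]-\big[\zeta(y)+\zeta(2x'-y)\big].\end{aligned}$$

The first bracket is even about $x_0$, by the choice of $a$. The second is even about $x'$. Each is supported within distance $2$ of its centre and has norm at most $8A_0\epsilon\|\eta\|/a_0$. By (6), $|D(\omega*\pi)-D(\psi*\pi)|\le V^*/3$ for small $\epsilon$. Together with (9) and (10) this proves (8). $\square$

At each scale, then, either the slope grows slowly on average or $E$ has a hole. We iterate this alternative, as in the theory of mean porous sets (Koskela and Rohde (1997)).

**Lemma 3** *There are $\epsilon,\theta\in(0,1)$ and $c$, depending only on $k$, with the following property. Let $0<h_1\le H=|I|$, $E\subseteq I$ and $s_*>0$. Suppose that for all $x\in E$*

$$V^-(x,h)\le\epsilon V(x,h)\quad(h_1\le h\le H),\qquad V(x,h_1)\ge s_*h_1^{2q+1}.$$

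*Then $E$ is covered by intervals of length at least $h_1$ whose total length is at most*

$$cH\left(\frac{\nu(3I)}{s_*H^2}\sqrt{\frac H{h_1}}\right)^\theta,$$

*where $3I$ is the concentric interval of length $3H$.*

**Proof.** Fix $\Lambda\ge(2A)^4$, and take $\epsilon=\Lambda^{-N}$ from Lemma 2. Choose $\theta\in(0,1)$ so small that

$$(1-\phi)(2A)^\theta+\phi\Lambda^{(2q+1)\theta}\le\Lambda^{\theta/2},\qquad(1-\epsilon)\epsilon^{-(2q+1)\theta}\le1.\tag{11}$$

For the first inequality, compare the derivatives at $\theta=0$.

Divide $I$ repeatedly into children, and let $j_1$ be the last generation whose intervals have length at least $h_1$. For an interval $I'$ of generation $j\le j_1$, let $\Phi(I')$ be the average of $s^\theta$ over its descendants of generation $j_1$. We show by backward induction that

$$\Phi(I')\le\epsilon^{-(2q+1)\theta}\Lambda^{\theta(j_1-j)/2}s(I')^\theta.\tag{12}$$

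For $j_1-j<N$ this follows from (5). Otherwise there are two cases.

If $E$ meets every descendant of $I'$ of generation $j+N$, apply Lemma 2 and Jensen's inequality to the inner children, and (5) to the outer ones. By (11), the average of $s^\theta$ over the children is at most $\Lambda^{\theta/2}s(I')^\theta$.

If $E$ misses one of these descendants, then by (5) and (11) the average of $s^\theta$ over the descendants of generation $j+N$ is at most $s(I')^\theta$. In both cases the induction hypothesis gives (12).

Finally, $s(I)\le\nu(3I)/H^2$, while every interval of generation $j_1$ that meets $E$ has $s\ge\Lambda^{-(2q+1)}s_*$. Markov's inequality and (12) give the assertion. $\square$

We turn to the estimate. By (A1), (A2) and Taylor's formula, the gradient of $m$ is bounded and the remainder after the linear term is at most $c\|y-x\|^p$. So, given the design, the mean squared error at $x$ is at most $cQ$. It is also at most $4L^2+\sigma_0^2$. Hence

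$$\mathbf E\int|m_n(x)-m(x)|^2\mu(dx)\le c\,\mathbf E\min\{1,Q^*(X)\}.\tag{13}$$

*A bound of Lipschitz type.* Let $0<t\le1$ and $R\ge1$, and cut the line into cells of length $t/2$. If the cell of $x$ contains at least $l=\lceil(4/3)^kt^{-2}\rceil$ design points, the bandwidth $t$ shows that $Q^*(x)\le3t^2$. By exchangeability, the probability that $X$ lies in a given cell and fewer than $l$ design points do is at most $l/(n+1)$. Thus

$$\mathbf P\{Q^*(X)>3t^2,\ |X|\le R\}\le cR/(nt^3).$$

Integrating this bound, we obtain for every $t_0>0$ and every event $\mathcal A\subseteq\{|X|\le R\}$

$$\mathbf E\{\min\{1,Q^*(X)\}1_{\mathcal A}\}\le3t_0^2\,\mathbf P(\mathcal A)+cR/(nt_0).\tag{14}$$

*The improvement.* We may assume that $n$ is large. Put $r=n^{-1/3}$, $\lambda=n^{\theta(p-1)/228}$ and

$$\delta=r/\lambda,\quad\kappa=\frac1{n\delta^2}=r\lambda^2,\quad h_0=r\lambda^3,\quad h_1=r\lambda^6,\quad H=\delta^{1/p}.$$

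Then $r/H\le\lambda n^{-(p-1)/6}$, and so $h_1\le H$. We claim that

$$\mathbf P\{Q^*(X)>3\delta^2,\ |X|\le R\}\le cR/\lambda.\tag{15}$$

Let $\nu$ be the empirical measure of the design, and put $Z(x,h)=\int K((x-y)/h)\nu(dy)$. This is nondecreasing in $h$. Let

$$E_0=\{x\in[-R,R]:\ Q^*(x)>3\delta^2,\ Z(x,h_0)\ge\kappa\}.$$

For $x\in E_0$ and $h_0\le h\le H$, the last two terms in (3) are each at most $\delta^2$. Therefore $|b(x,h)|>\delta$. For $k\ge1$ the function $b(x,\cdot)$ is continuous. For $k=0$ the design points are almost surely distinct, so it is a step function with jumps at most $4H\delta^2<2\delta$. In either case it has constant sign on $[h_0,H]$. By reflection it suffices to treat the part $E$ of $E_0$ where the sign is positive.

Let $x\in E$. We have $P_x(u)=u^kZ(x,\sqrt u)\,b(x,\sqrt u)\ge\delta u^kZ(x,h_0)$ for $h_0^2\le u\le H^2$, and $|P_x(u)|\le h_0^{2k+1}Z(x,h_0)$ for $u\le h_0^2$. For $h_1\le h\le H$ it follows that

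$$V(x,h)\ge c\delta h^{2k+2}Z(x,h_0),\qquad V^-(x,h)\le h_0^{2k+3}Z(x,h_0)\le c\lambda^{-2}V(x,h).$$

So Lemma 3 applies on every interval of length $H$, with $s_*=c\delta\kappa h_1^{-3}=c\lambda^{-17}/r$. Over a partition covering $[-R,R]$,

$$\sum_IH(\nu(3I)/H)^\theta\le\sum_I(H+\nu(3I))\le cR.$$

Hence $E_0$ is covered by intervals of length at least $h_1$ and of total length at most

$$cR\big(\lambda^{14}\sqrt{r/H}\big)^\theta\le cR\,\lambda^{15}n^{-\theta(p-1)/12}=cR\lambda^{-4}.\tag{16}$$

Now cut the line into cells of length $\ell/2$, and call a cell *heavy* if its $\mu$–measure is at least $2(4/3)^k\kappa$. For $x$ in a heavy cell, Chernoff's bound gives $\mathbf P\{Z(x,\ell)<\kappa\}\le e^{-n\kappa/4}\le c/\lambda$.

With $\ell=h_0$, the cells meeting $[-R,R]$ that are not heavy have total measure at most $c\kappa R/h_0=cR/\lambda$. Thus $\mathbf P\{|X|\le R,\ Z(X,h_0)<\kappa\}\le cR/\lambda$.

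Every $x\in E_0$ has $Z(x,\delta)<\kappa$, since otherwise the bandwidth $\delta$ would give $Q\le3\delta^2$. With $\ell=\delta$, (16) shows that the cells meeting $E_0$ that are not heavy have total measure at most $c\kappa R\lambda^{-4}/\delta=cR/\lambda$. Thus $\mathbf P\{X\in E_0\}\le cR/\lambda$, and (15) follows.

*Conclusion.* Apply (14) to the event in (15), with $t_0=r\lambda^{1/3}$. Apply it also to each shell $2^jR<|X|\le2^{j+1}R$, $j\ge0$, with $t_0=r(2^jR)^{(1+\beta)/3}$. By (A4) the shell has probability at most $M(2^jR)^{-\beta}$. Summing, we get

$$\mathbf E\min\{1,Q^*(X)\}\le c\,r^2\big(\lambda^{-2}+R\lambda^{-1/3}+R^{-(\beta-2)/3}\big).$$

The choice $R=\lambda^{1/6}$ and (13) prove the theorem, with $\gamma=\theta/(18\cdot228)$. $\square$

## 6 Proof of Theorem 4

Now $Q^*(x)$ is the infimum over $(z,h)$, and (13) remains valid. Let $0<r\le1$ and $l\in\mathbb N$. Call $x$ *good* if, for every $z$ with $\|z-x\|\le1$, the ball

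$$\{y:\|y-z\|^2<\|x-z\|^2+r^2\}$$

contains at least $l$ design points.

We first show that most points are good. Put $X_{n+1}=X$, and consider the indices $i$ for which $\|X_i\|\le R$ and $X_i$ is not good with respect to the other $n$ points. For each choose a centre $z_i$ which witnesses this. As in Minty's (1962) parametrization of monotone sets, put $y_i=X_i+z_i$. If $\|y_i-y_j\|<2r$, then

$$\begin{aligned}&\big(\|X_j-z_i\|^2-\|X_i-z_i\|^2\big)+\big(\|X_i-z_j\|^2-\|X_j-z_j\|^2\big)\\&\qquad=2(X_i-X_j)\cdot(z_i-z_j)\le\tfrac12\|y_i-y_j\|^2<2r^2.\end{aligned}$$

So one of the two points lies in the ball of the other. If $N\ge1$ of the $y_i$ lie in a cube of diameter $r$, it follows that $N(N-1)/2\le N(l-1)$, and hence $N<2l$. All $y_i$ have norm at most $2R+1$. By exchangeability, for $R\ge1$,

$$\mathbf P\{X\text{ is not good},\ \|X\|\le R\}\le c\,l\,(R/r)^d/n.\tag{17}$$

Next let $x$ be good. Put $\xi_i=X_i-x$ and

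$$g_i(v)=(2r^2+2v\cdot\xi_i-\|\xi_i\|^2)_+.$$

These numbers are proportional to the kernel weights for $z=x+v$ and $h^2=\|v\|^2+2r^2$. Since $x$ is good, $\sum g_i(v)\ge lr^2$ whenever $\|v\|\le1$.

Let $v$ minimize $\sum g_i(v)^2$ over the closed unit ball. The gradient is a positive multiple of $b=\sum W_i\xi_i$, so $v\cdot b=-\|b\|$. Therefore

$$0\le\sum_iW_ig_i(v)=2r^2-2\|b\|-\sum_iW_i\|\xi_i\|^2.$$

This gives $\|b\|\le r^2$, $\sum W_i\|\xi_i\|^2\le2r^2$ and $\sum W_i^2=\sum W_ig_i/\sum g_i\le2/l$. By Jensen's inequality, $Q^*(x)\le5r^{2p}+2/l$.

For $0<t\le1$ take $r=t^{1/p}$ and $l=\lceil t^{-2}\rceil$. Then (17) yields

$$\mathbf P\{Q^*(X)>7t^2,\ \|X\|\le R\}\le cR^d/(nt^{2+d/p}).$$

As in (14), the shell $2^{j-1}<\|X\|\le2^j$ (the unit ball for $j=0$) contributes to $\mathbf E\min\{1,Q^*(X)\}$ at most

$$c\inf_{t_0>0}\Big(t_0^22^{-j\beta}+\frac{2^{jd}}{nt_0^{d/p}}\Big)\le c\,n^{-2p/(2p+d)}\,2^{-jd(\beta-2p)/(2p+d)}.$$

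These bounds are summable because $\beta>2p$. $\square$
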